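# Exact risk exponents for Extremely Randomized Trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondrian Forests are minimax optimal for smoothness up to two, because averaging their trees cancels the first-order bias. Their splits ignore the data. We determine how much of this gain survives when the splits are chosen from the responses, for the Extra-Trees algorithm of Geurts, Ernst and Wehenkel in its original form. The design is uniform, the noise is Gaussian, and the regression function is smooth and depends on $k\ge4$ of the $d$ features. For almost every such function that is not strictly monotone in each relevant variable, a forest of $M$ trees with node size $q$ has risk
$$n^{o(1)}\Big[\Big(\frac qn\Big)^{5/(2k-1)}+\frac1q+\frac1M\Big(\frac qn\Big)^{2/k}\Big],$$
uniformly in $2\le q\le n$ and $M\ge1$. The best rate is therefore $n^{-5/(2k+4)+o(1)}$ for a forest and $n^{-4/(2k+4)+o(1)}$ for a single tree. Extra-Trees thus adapt to the number of relevant features and gain polynomially from averaging. However, no node size makes them minimax optimal, and when all features are relevant they are polynomially slower than Mondrian Forests. The loss occurs along the hypersurfaces where one partial derivative vanishes.

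## 1. Introduction

Two mechanisms are usually invoked to explain the accuracy of Random Forests [4]. Splits chosen from the responses concentrate on the informative features, and averaging smooths the piecewise constant trees. These mechanisms have mostly been studied separately.

Smoothing is well understood when the partitions do not depend on the sample. Arlot and Genuer [1] showed that averaging can reduce the order of the bias. Mourtada, Gaïffas and Scornet [13] proved that Mondrian Forests reach the minimax rate $n^{-4/(d+4)}$ for twice differentiable functions away from the boundary, and the rate $n^{-3/(d+3)}$ on the whole cube. Their analysis has been extended to oblique splits [14] and to debiased forests [7]. Centered forests, in contrast, are suboptimal [11]. The conclusion of [13] asks how its rates can be combined with variable selection, and points to Extra-Trees [9] as a model. These trees draw their cuts uniformly, as the Mondrian process does, but choose the direction by impurity decrease.

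Much less is known when the splits depend on the responses. Consistency holds for additive models [16], and upper bounds hold under a sufficient impurity decrease condition [8]. Blum, Hiabu, Mammen and Meyer [3] prove the consistency of Extra-Trees under a probabilistic version of that condition. Optimal rates have been obtained with modified splits and local polynomials [21], with constrained cuts for Lipschitz functions [2], and under a spectral gain assumption on the splits [18]. Stopping rules for CART are studied in [20]. None of these works identifies the rate at which an unmodified forest estimates a typical smooth function.

We identify this rate for Extra-Trees. Its exponent, $5/(2k+4)$, comes from a conflict between the two mechanisms. Call a *fold* a point near which the regression function resembles $x_1^2+x_2+\dots+x_k$. The splitting rule equalizes the variation of the function along the sides of a cell. Near a fold, the leaves therefore have sides $t\times t^2\times\dots\times t^2$, where $t^{2k-1}=q/n$. The resulting bias has order $t^2$ and a constant sign, so averaging cannot remove it. It occupies a layer of width $t$ and contributes $t^5$ to the risk.

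We prove that this contribution is present, and that nothing larger occurs for a generic function. We also prove that the noise costs $1/q$, although the same responses determine the splits and the leaf values. Lin and Jeon [12] obtained such a variance bound for splits that ignore the responses. To our knowledge, Theorem 1 is the first matching pair of risk exponents, valid for every node size, for an unmodified forest with response-dependent splits on smooth multivariate functions.

"Almost every" is meant in the sense of prevalence [10]. Random perturbations have been used before to exclude bad instances for greedy trees on binary features [5].

**Agenda.** Sections 2 and 3 describe the model and the algorithm. Section 4 establishes properties of the partitions, chiefly a bound on the distribution of the cells (Proposition 1) and a bound on their shape (Proposition 3). Section 5 states the main result, Theorem 1, and the bounds that make it up. Section 6 concludes, and Section 7 contains the proofs.

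## 2. Setting and notations

**Setting.** We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with
$$Y_i=f(X_i)+\varepsilon_i .$$
Here $X_i$ is uniform on $[0,1]^d$, and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$, with $\sigma>0$. The function $f\in\mathscr C^\infty([0,1]^d)$ depends only on $k\ge4$ coordinates. We call them *relevant* and label them $1,\dots,k$; the algorithm does not know them. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L^2([0,1]^d)$.

**Boxes.** A box $C=\prod_j[a_j,b_j]$ has sides $\ell_j=b_j-a_j$ and volume $|C|$, and contains $N(C)$ sample points. We set $D(C)=\sum_{j\le k}\ell_j$, so that $|C|\le D(C)^k$. The Lebesgue mean of $f$ on $C$ is $\bar f_C$. The sample means $\bar Y_C$ and $\bar\varepsilon_C$ are set to zero if $N(C)=0$.

Let $f_{C,j}(s)$ be the mean of $f$ on the section $\{z\in C:z_j=s\}$. We write $A_j(C)$ for the oscillation of $f_{C,j}$ on $[a_j,b_j]$, and $A(C)=\max_jA_j(C)$. Finally, $\rho(x)=\min_{j\le k}(x_j\wedge(1-x_j))$.

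**Orders of magnitude.** Constants $K,c>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $f,d,\sigma$ and on fixed small exponents $\eta,\kappa$. We write $U\preceq V$ if, for every $\kappa>0$, we have $U\le n^\kappa V$ for large $n$, uniformly in all remaining parameters. A dyadic number is an integer power of two. A sum over dyadic parameters in $[n^{-K},K]$ is $\preceq$ its largest term.

## 3. The Extra-Trees algorithm

We use the algorithm of [9] with all features offered at each node, which is its default for regression. The node size $q\in\{2,\dots,n\}$ is the parameter $n_{\min}$ of [9].

A point $T\in C$ defines $d$ candidate cuts. The $j$-th one divides $C$ into $C^-=\{z\in C:z_j\le T_j\}$ and $C^+=C\setminus C^-$. With $w_j=(T_j-a_j)(b_j-T_j)/\ell_j^2$, its empirical and population scores are
$$\hat G_j=\frac{\sqrt{N(C^-)N(C^+)}}{n|C|}\,|\bar Y_{C^+}-\bar Y_{C^-}|,\qquad G_j=\sqrt{w_j}\,|\bar f_{C^+}-\bar f_{C^-}| .$$
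Maximizing $\hat G_j$ is the same as maximizing the impurity decrease. Note that $G_j\le A_j(C)\lesssim\ell_j$, and that $G_j=A_j(C)=0$ for $j>k$. We write $\operatorname{gap}(C,T)$ for the difference between the two largest of $G_1,\dots,G_k$.

> **Algorithm 1.** Apply the following steps to $C=[0,1]^d$.
> 1. If $N(C)<q$, make $C$ a leaf with value $\bar Y_C$.
> 2. Otherwise, draw independent $T_1,\dots,T_d$, with $T_j$ uniform between the smallest and largest $j$-th coordinates of the sample points in $C$.
> 3. Cut $C$ at $T_J$, where $J$ is the first index maximizing $\hat G_j$. Repeat independently in both children.

The forest $\hat f_M$ averages $M$ trees grown independently on the whole sample, and $\hat f_\infty$ is the mean of one tree given the sample. Their risks $R_M$ and $R_\infty$ satisfy
$$R_M=(1-1/M)R_\infty+R_1/M,\qquad R_\infty\le R_1. \tag{3.1}$$

The cells containing a point $x$ form a path $C_0\supset\dots\supset C_\tau$, where $C_\tau$ is the leaf. Given the sample, this path is a Markov chain. We write $\mathrm P$ and $\mathrm E$ for probability and expectation given the sample. Four scales will appear throughout:
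$$v=q/n,\qquad h=v^{1/k},\qquad t=v^{1/(2k-1)},\qquad \nu=q^{-1/2}.$$
They are the volume of a leaf, its typical side, its long side near a fold, and its noise level. Note that $h^3\le t^5$.

## 4. Local and global properties of the partitions

### 4.1. The sample

An *ideal tree* follows Algorithm 1, except that $T$ is uniform on $C$. It still uses the empirical scores. The first part of the next lemma is a uniform concentration bound of the kind used in [19].

**Lemma 1.** *With probability $1-O(n^{-4})$, all boxes $B$ satisfy*
$$\big|\sqrt{N(B)}-\sqrt{n|B|}\big|\lesssim\sqrt{\log n},\qquad|\bar Y_B-\bar f_B|+|\bar\varepsilon_B|\preceq(1+N(B)+n|B|)^{-1/2}. \tag{4.1}$$
*If (4.1) holds and $q\ge\log^4n$, there is $\bar\nu\preceq\nu$ such that ideal trees have the following properties.*

1. *Split cells have $|C|\ge v/2$, and leaves have $|C|\le2v$. If $|\log(|C|/v)|>\bar\nu$, then $C$ is split exactly when $|C|>v$.*
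2. *In a split cell, $|\hat G_j-G_j|\preceq(n|C|)^{-1/2}$ and $|\hat G_j-G_j|\le\bar\nu$.*
3. *From any split cell, $\mathrm P(\tau>\log^2n)$ is smaller than every power of $1/n$. Moreover $\mathrm P(|C_\tau|\le z)\preceq z/v$ for $z\ge1/n$, and $\mathrm E(\bar Y_{C_\tau}-\bar f_{C_\tau})^2\preceq\nu^2$.*
4. *The real and ideal paths to $x$ can be coupled so that they differ with probability $\preceq1/q$.*

The complement of (4.1) contributes $O(1/n)$ to all risks. Unless stated otherwise, we assume (4.1), work with ideal trees and discard paths longer than $\log^2n$. Define the bias by $\mathcal B(x)=\mathrm E\bar f_{C_\tau}-f(x)$. For $q\ge\log^4n$, Lemma 1 gives
$$\sup_x|\hat f_\infty(x)-f(x)-\mathcal B(x)|\preceq\nu. \tag{4.2}$$

### 4.2. Distribution of the cells

The law of a Mondrian cell is explicit [13]. The following bound replaces it, and holds however the direction is selected.

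For a vector $\mathbf y$ of dyadic numbers $y_j\le1$, let $\pi_{\mathbf y}$ be the measure on triples $(C,T,x)$ given by the product over $j\le d$ of
$$\Big(\delta_0(da_j)+\frac{da_j}{y_j}\Big)\Big(\delta_1(db_j)+\frac{db_j}{y_j}\Big)\frac{dT_j}{\ell_j}\,dx_j ,$$
restricted to $T,x\in C\subseteq[0,1]^d$ and $y_j/2<\ell_j\le y_j$. Its $x$-marginal has density at most $4^d$. Given $(C,x)$, the point $T$ is uniform on $C$.

**Proposition 1 (Cell distribution).** *Stop the path to $x$ at a stopping time $\tau'\le L$. Suppose that, before $\tau'$, the coordinates of the candidate $T^{(m)}$ are conditionally independent with densities at most $\beta/\ell_j(C_m)$. Then, for every $\psi\ge0$,*
$$\int\mathrm E\sum_{m<\tau'}\psi(C_m,T^{(m)},x)\,dx\lesssim L^{2d+1}\beta^{3d}\sum_{\mathbf y}\int\psi\,d\pi_{\mathbf y}.$$

### 4.3. Generic functions

**Definition 1.** The function $f$ is *generic* if it has the following four properties. In (G2) and (G3), $\kappa>0$ is arbitrary, and the bounds hold for all $\mathbf y$ and all dyadic $\xi\le1$.

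- **(G1)** For all boxes $C$, all $j\le k$ and all $s\in[a_j,b_j]$, we have $\max_{1\le i\le2k}|f_{C,j}^{(i)}(s)|\ge c$.
- **(G2)** $\pi_{\mathbf y}\{\operatorname{gap}(C,T)\le\xi D(C)/\rho(x)\}\lesssim\xi\,(\xi y_1\cdots y_d)^{-\kappa}$.
- **(G3)** $\pi_{\mathbf y}\{A(C)\le\xi\}\lesssim(\xi y_1\cdots y_d)^{-\kappa}\prod_{j\le k}(1\wedge\xi/y_j)(1\wedge\xi/y_j^2)$.
- **(G4)** For $j\le k$, the zero set of $\partial_jf$ in the open cube is null. If it is nonempty, it contains a *fold*: a point where $\partial_j^2f\ne0$ and $\partial_if\neq0$ for all relevant $i\ne j$.

**Proposition 2.** *Let $f_0$ be any smooth function of $x_1,\dots,x_k$. For Lebesgue-almost every $\theta\in\mathbb R^{k\times2k}$, the function*
$$f(x)=f_0(x)+\sum_{j=1}^k\sum_{i=1}^{2k}\theta_{j,i}x_j^i$$
*is generic.*

From now on, $f$ is generic.

### 4.4. Scores and shapes

Call a relevant coordinate $j$ *straight* in $C$ if $\min|f_{C,j}'|\ge K_0\ell_j$, where $K_0$ is a large constant. Set $e(C)=0$ if all relevant coordinates are straight, and $e(C)=D(C)^2$ otherwise.

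**Lemma 2.** *Let $T$ be uniform on a box $C$.*

1. *For $j\le k$ and $\delta>0$, we have $\mathrm P(G_j\le\delta A_j(C))\lesssim\delta^{1/(2k+1)}$ and $A_j(C)\gtrsim\ell_j^{2k}$. The variance of $f$ on $C$ satisfies $\operatorname{Var}_Cf\gtrsim A(C)^2$.*
2. *For $\xi\ge1/n$,*
$$\mathrm E\Big[\mathbf 1\{\operatorname{gap}(C,T)\le\xi\}\prod_{j\le d}w_j^{-1/2}\Big]\preceq\frac{\xi+e(C)}{A(C)} .$$

Along a path, let $\lambda_m=\min_{i<m}A(C_i)$. For $\delta=n^{-\kappa}$, call the step from $C_m$ *regular* if its direction $J$ satisfies $A_J(C_m)\ge\delta A(C_m)$ and if $|C_{m+1}|\ge\delta|C_m|$. A regular step cuts a relevant side and leaves it with length $\gtrsim\delta^2A(C_m)$.

**Proposition 3 (Cell shape).** *Fix $\eta>0$, and let $q\ge\log^4n$ and $\lambda\gtrsim n^\eta\nu$.*

1. *If $\kappa<\eta$, a step from a cell with $A(C)\ge\lambda$ is irregular with probability $\lesssim\delta^{1/(2k+1)}$.*
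2. *For any starting cell $C_0$, any $y\ge0$ and any $z\ge1/n$,*
$$\mathrm P\big(\exists\,1\le m\le\tau:\ \lambda_m\ge\lambda,\ D(C_m)\ge y,\ |C_m|\le z\big)\preceq\frac{D(C_0)^k}{|C_0|}\cdot\frac z{(y\vee\lambda)\lambda^{k-1}} .$$

## 5. Risk theory for Extra-Trees

### 5.1. The exact exponents

**Theorem 1.** *Let $f$ be generic, and suppose that $\partial_jf$ vanishes somewhere in the open cube for some $j\le k$. Then, uniformly in $2\le q\le n$ and $1\le M\le\infty$,*
$$R_M=n^{o(1)}\Big[\Big(\frac qn\Big)^{5/(2k-1)}+\frac1q+\frac1M\Big(\frac qn\Big)^{2/k}\Big].$$
*The upper bound holds for every generic $f$.*

The assumption on $\partial_jf$ holds as soon as $f$ fails to be strictly monotone in some relevant variable on the open cube, for instance if it has an interior local extremum. Optimizing over $q$ gives the following rates.

**Corollary 1.** *Under the assumptions of Theorem 1,*
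$$\inf_{q,M}R_M=n^{-5/(2k+4)+o(1)},\qquad\inf_qR_1=n^{-4/(2k+4)+o(1)}.$$
*The first rate is attained with $q\asymp q_*:=n^{5/(2k+4)}$ and $M\ge n^{1/(2k)}$.*

The exponents do not depend on $d$, and the forest is polynomially faster than its best single tree. On the other hand, for $k\ge4$,
$$\frac5{2k+4}<\frac3{k+3}<\frac4{k+4}.$$
The last exponent is the minimax exponent over $\mathscr C^2$ balls [17]. The middle one is attained by Mondrian Forests on the whole cube when $k=d$ [13, Theorem 3]. In that case, splits that ignore the responses beat Extra-Trees by a power of $n$, for every $f$ covered by Theorem 1 and for all $q$ and $M$.

### 5.2. Upper bounds for trees and forests

**Theorem 2.** *For generic $f$, we have $R_1\preceq h^2+\nu^2$ and $R_\infty\preceq t^5+\nu^2$.*

The proof shifts all the cuts on a path by about the size of its leaf. Unless two scores are nearly tied, the shifted path makes the same choices and is almost equally likely. The forest kernel is therefore nearly translation invariant. Since it is also symmetric, its first moment nearly vanishes.

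### 5.3. Lower bounds

In the next three statements, $\eta>0$ is fixed and small.

**Proposition 4 (Bias at a fold).** *If $f$ has a fold and $n^\eta q_*\le q\le n^{1-\eta}$, then $R_\infty\succeq t^5$.*

**Proposition 5 (Splits driven by the signal).** *If $n^{2/(k+2)-\eta}\le q\le n^\eta q_*$, then $R_\infty\gtrsim n^{-2k\eta}/q$.*

**Proposition 6 (Splits driven by the noise).** *If $2\le q\le n^{2/(k+2)-\eta}$, then $R_\infty\succeq1/q$.*

Proposition 6 covers fully grown forests, which therefore converge at no polynomial rate.

## 6. Conclusion

Extra-Trees benefit from both variable selection and averaging, but these benefits interfere. The impurity criterion neglects a direction in which the slope vanishes. This removes irrelevant features, and it also leaves cells too long where a relevant feature has curvature but no slope. A Mondrian partition favors long sides whatever the responses, and so avoids the second effect.

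Our analysis assumes a uniform design, Gaussian noise and a fixed dimension, and it does not determine the factors $n^{o(1)}$. It also requires $k\ge4$, which is the range where the fold term $t^5$ exceeds the usual boundary term $h^3$. Feature subsampling and other stopping rules are not covered.

## 7. Proofs

### Proof of Lemma 1

Apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/n$. Any box lies between two grid boxes whose volumes differ by $O(1/n)$. Hence, with probability $1-O(n^{-4})$, all boxes satisfy
$$\big|N(B)-n|B|\big|+\Big|\sum_{X_i\in B}f(X_i)-n\int_Bf\Big|\lesssim\sqrt{n|B|\log n}+\log n .$$
Given the design, boxes select at most $(n+1)^{2d}$ subsets of the sample. A Gaussian union bound gives $|\sum_{X_i\in B}\varepsilon_i|\lesssim\sqrt{N(B)\log n}$, and (4.1) follows.

Part 1 follows from the first inequality in (4.1). For part 2, note that
$$\big|\sqrt{N(C^-)N(C^+)}-n|C|\sqrt{w_j}\big|\preceq\sqrt{n|C|},\qquad\sqrt{N(C^-)N(C^+)}\,|\bar Y_{C^\pm}-\bar f_{C^\pm}|\preceq\sqrt{n|C|}.$$

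For part 3, all candidates lie in the middle halves of their sides with probability $2^{-d}$. After $O(\log n)$ such steps the path has ended, which bounds $\tau$. Moreover,
$$\mathrm P\big(|C_{m+1}|\le u|C_m|\,\big|\,C_m\big)\le2du. \tag{7.1}$$
Summing over the steps bounds $\mathrm P(|C_\tau|\le z)$. The second moment follows from (4.1) by summing over dyadic $z$.

For part 4, the slab between a face of $C$ and the nearest sample point is empty, so its volume is $O(\log n/n)$. At each step, the laws of the real and ideal candidates thus differ by $O(\log n/q)$ in total variation. ∎

### Proof of Proposition 1

Fix $x$, $m$ and the dyadic class $\mathbf y$ of the sides of $C_m$. Each face of $C_m$ either belongs to the boundary of the cube or is the candidate chosen at an earlier step. Distinct interior faces come from distinct steps. Fix the set of interior faces and the steps that created them. For each set, there are at most $L^{2d}$ choices of steps.

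Every earlier cell has $j$-th side larger than $y_j/2$. Conditioning successively, each designated candidate has density at most $2\beta/y_j$ on the event considered. Given $C_m$, the density of $T^{(m)}$ is at most $\beta^d/|C_m|$. Sum over all choices and integrate in $x$. ∎

### A formula for the scores

For $j\le k$, writing $\bar f_{C^+}-\bar f_{C^-}$ as an integral of $f_{C,j}'$ gives
$$G_j=\tfrac12\sqrt{(T_j-a_j)(b_j-T_j)}\;|\gamma_j|,\qquad\gamma_j=\int_0^1\!\!\int_0^12s\,f_{C,j}'\big(T_j-s(T_j-a_j)+ss'\ell_j\big)\,ds\,ds'. \tag{7.2}$$
Thus $\gamma_j$ is an average of $f_{C,j}'$. It is a smooth function of $T_j$ and of the endpoints of $C$, with bounded derivatives.

### Proof of Proposition 2

It suffices to take $\theta$ uniform on an arbitrary bounded cube. Note that $f_{C,j}'$ depends on $\theta$ only through $\theta_j=(\theta_{j,i})_i$.

**(G1).** The function $f'_{C,j}$ extends smoothly to degenerate boxes. A cross-section and a point $s$ are described by $2k-1$ parameters in a compact set. The $2k$ equations $f_{C,j}^{(i)}(s)=0$ form an invertible triangular system in $\theta_j$, whose solution is a smooth function of these parameters. The solutions therefore form a null subset of $\mathbb R^{2k}$. Outside it, compactness gives (G1).

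**(G2).** Fix $(C,T)$ and condition on the coefficients of degree at least two. By (7.2), the variables $G_1,\dots,G_k$ are then independent, with densities $\lesssim1/(\ell_j\sqrt{w_j})$.

Suppose that $i$ and $j$ have the two largest scores, with $\ell_i\ge\ell_j$, and write $D=D(C)$. The event $|G_i-G_j|\le\zeta D$ has probability $\lesssim\zeta D/(\ell_i\sqrt{w_i})$. If $i$ is not a longest relevant side, a longest one $l\notin\{i,j\}$ must also satisfy $G_l\lesssim\ell_i$. This independent event has probability $\lesssim\ell_i/(D\sqrt{w_l})$. In both cases,
$$\mathbb P_\theta(\operatorname{gap}\le\zeta D)\lesssim(1\wedge\zeta)\prod_jw_j^{-1/2}.$$
Take $\zeta=\xi/\rho(x)$ and integrate against $\pi_{\mathbf y}$. The left side of (G2) then has expectation $\lesssim\xi\log(e/\xi)$.

**(G3).** Suppose that $A_j(C)\le\xi$. Given the higher coefficients, a second difference of $f_{C,j}$ confines $\theta_{j,2}$ to an interval of length $O(\xi/\ell_j^2)$. Given $\theta_{j,2}$ as well, a first difference confines $\theta_{j,1}$ to an interval of length $O(\xi/\ell_j)$. By independence across $j$, the left side of (G3) has expectation at most a constant times the product over $j\le k$ in (G3).

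The numbers $\log(e/\xi)(\xi y_1\cdots y_d)^\kappa$ are summable over dyadic parameters. Markov's inequality and the Borel–Cantelli lemma give (G2) and (G3) almost surely, for all rational $\kappa>0$.

**(G4).** As functions of $(x,\theta)$, the maps $\partial_jf$, $(\partial_jf,\partial_j^2f)$ and $(\partial_jf,\partial_if)$ for relevant $i\ne j$ are submersions. By the parametric transversality theorem, zero is a regular value of each of them for almost every fixed $\theta$. The zero set of $\partial_jf$ is then a hypersurface. Its points that are not folds lie in finitely many submanifolds of lower dimension. ∎

### Proof of Lemma 2

**Part 1.** Let $F(u)=f_{C,j}(a_j+\ell_ju)$ and $b(u)=\max_{1\le i\le2k}|F^{(i)}(u)|$. By (G1), $b(u)\gtrsim\ell_j^{2k}$, while $|F^{(2k+1)}|\lesssim\ell_j^{2k+1}$. Taylor's formula shows that $b(u)\asymp b:=b(0)$ on $[0,1]$. In particular, $A_j(C)\lesssim b$.

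Set $H(u)=\int_0^u(F-\bar f_C)$. A cut at relative position $u$ has score $G_j=|H(u)|/\sqrt{w_j}\ge|H(u)|$. We can cover $[0,1]$ by $O(1)$ intervals on each of which $|H^{(i)}|\gtrsim b$ for some fixed $2\le i\le2k+1$. The sublevel set lemma [6] states that $|H^{(i)}|\ge b$ on an interval implies that $\{|H|\le\delta b\}$ has length $O(\delta^{1/i})$ there. Hence
$$\mathrm P(G_j\le\delta b)\lesssim\delta^{1/(2k+1)} .$$
This proves the first claim and shows that $\sup G_j\gtrsim b$. The other claims follow from $G_j\le A_j(C)$ and $G_j^2\le\operatorname{Var}_Cf$.

**Part 2.** Write $T_j=a_j+\ell_j(1-\cos\varphi_j)/2$. Up to a constant, the weight $\prod_jw_j^{-1/2}$ makes the angles $\varphi_j$ independent and uniform on $[0,\pi]$. We compute under this law.

If $j$ is straight, (7.2) shows that $G_j$ is a multiple of a function within $O(1/K_0)$ of $\sin\varphi_j$ in $\mathscr C^2$. For large $K_0$ it has a unique maximum $g_j\asymp A_j(C)$, attained at some $\varphi^*$. Moreover $|G_j'|\gtrsim g_j|\varphi_j-\varphi^*|$ and $g_j-G_j\lesssim g_j(\varphi_j-\varphi^*)^2$. The density of $G_j$ at $z$ is therefore $\lesssim(g_j(g_j-z))^{-1/2}$.

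Let $i,j$ be straight with $g_i\ge g_j$. Given $G_j=z$, the event $|G_i-z|\le\xi$ has probability $\lesssim\xi(g_i(g_i-z+\xi))^{-1/2}$. Integrating, separately for $g_j\le g_i/2$ and $g_j>g_i/2$, gives
$$\mathrm P(|G_i-G_j|\le\xi)\preceq\xi/g_i .$$

Let $l$ attain $A(C)$. A coordinate $j$ that is not straight has $G_j\le A_j(C)\lesssim e(C)$. We may thus assume that $l$ is straight, since the claim is otherwise trivial.

Suppose that the gap is at most $\xi$. If one of the two leading coordinates is not straight, then $G_l\lesssim\xi+e(C)$, which has the required probability. Otherwise, use the last display for the leading pair $i,j$. If $l\in\{i,j\}$, then $g_i\gtrsim A(C)$. If not, the independent event $G_l\le g_i$ supplies a factor $O(g_i/A(C))$. ∎

### Proof of Proposition 3

Let $l$ attain $A(C)\ge\lambda$. If the chosen direction has $A_J(C)<\delta A(C)$, then
$$G_l\le G_J+2\bar\nu\le3\delta A_l(C).$$
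Part 1 follows from Lemma 2 and (7.1).

For part 2, stop the path at the first cell with $A(C_m)<\lambda$. We may assume $y,\lambda\lesssim D(C_0)$. Let $U_m$ be the product of the ratios $u_i=|C_{i+1}|/|C_i|$ over the irregular steps $i<m$. By (7.1) and part 1,
$$\mathrm E\big[u_i^{-(1-\kappa)}\mathbf 1\{\text{step }i\text{ is irregular}\}\,\big|\,C_i\big]\lesssim\delta^{\kappa/(2k+1)} .$$
So $U_m^{-(1-\kappa)}(1+n^{-c})^{-m}$ is a supermartingale for some $c>0$. Over $\log^2n$ steps, this gives $\mathrm P(\min_mU_m\le u)\lesssim u^{1-\kappa}$.

Let $U_{m,j}$ be the part of $U_m$ due to coordinate $j$. For $j>k$, we have $\ell_j(C_m)=\ell_j(C_0)U_{m,j}$. For $j\le k$, considering the last regular cut in direction $j$, if there is one, gives
$$\ell_j(C_m)\gtrsim\big(\ell_j(C_0)\wedge\delta^2\lambda\big)U_{m,j}\gtrsim\ell_j(C_0)\frac{\delta^2\lambda}{D(C_0)}U_{m,j}.$$
If $D(C_m)\ge y$, the longest relevant side is also at least $\ell_j(C_0)\,y/(kD(C_0))$. Therefore
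$$|C_m|\gtrsim\delta^{2k}\frac{|C_0|}{D(C_0)^k}(y\vee\lambda)\lambda^{k-1}U_m .$$
The claim follows because $\kappa$ is arbitrarily small. ∎

### Proof of Theorem 2

Fix a small $\eta>0$. It suffices to prove both bounds up to a factor $n^{O(\eta)}$. All risks are $\preceq1$, so we may assume $n^{3\eta}\le q\le n^{1-\eta}$. Let $\underline\lambda\asymp n^\eta\nu$ be dyadic.

We repeatedly use $\int p^2\le\sup p\cdot\int p$ for a probability $p(x)$. Suprema will be bounded by Lemma 2 and Proposition 3. Integrals will be bounded by Proposition 1 with (G2) or (G3); only $\preceq1$ classes $\mathbf y$ occur, since split cells have sides at least $1/n$.

**Oscillation on the leaf.** Let $\Omega$ be the oscillation of $f$ on $C_\tau$. Set $I(C)=\max_{i<j\le k}\ell_i\ell_j$. Within $C$, an increment of $f$ along coordinate $j$ differs from that of $f_{C,j}$ by $O(I(C))$. The oscillation of $f$ on $C$ is thus $\lesssim A(C)+I(C)$.

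Let $\Lambda$ be the smallest dyadic number at least $\lambda_\tau\vee\underline\lambda$. Let $C^*$ be the first split cell on the path with $A(C^*)=\lambda_\tau$, and set $Z=I(C^*)\mathbf 1\{I(C^*)>\Lambda\}$. Then
$$\Omega\lesssim\Lambda+Z. \tag{7.3}$$
For $\lambda>\underline\lambda$, Proposition 3 gives $\mathrm P(\Lambda=\lambda)\preceq1\wedge(h/\lambda)^4$. For all dyadic $z\ge\lambda\ge\underline\lambda$, (G3) gives
$$\int\mathrm P(\Lambda=\lambda,\ z<Z\le2z)\,dx\preceq\lambda^4/z^3 .$$
For $\lambda>\underline\lambda$ we have
$$z^2\,\frac{\lambda^4}{z^3}\Big(\frac h\lambda\Big)^3\le h^3,\qquad z^2\min\Big(\frac{\lambda^4}{z^3},\frac{h^4}{\lambda^4}\Big)\le h^2z^{1/2}\le h^2 .$$
For $\lambda=\underline\lambda$ we have $z^2\lambda^4/z^3\le\underline\lambda^2$. Summing over dyadic values yields
$$\int(\mathrm EZ)^2\,dx\preceq h^3+\underline\lambda^2,\qquad\int\mathrm E\,\Omega^2\,dx\preceq h^2+\underline\lambda^2. \tag{7.4}$$
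With Lemma 1, the second bound proves the claim on $R_1$.

**Decomposition by leaf size.** By (4.2), it remains to bound $\|\mathcal B\|$. For dyadic $y$, let $\mathcal D_y=\{y/2<D(C_\tau)\le y\}$ and
$$\mathcal B_y(x)=\mathrm E\big[(\bar f_{C_\tau}-f(x))\mathbf 1_{\mathcal D_y}\big].$$
The sizes $y<1/n$ contribute $O(1/n)$ in total, so we treat each $y\ge1/n$ separately. By (7.3) and (7.4), the contributions of $Z$ and of $\{\Lambda=\underline\lambda\}$ to $\mathrm E\,\Omega$ have squared norm $\preceq t^5+\underline\lambda^2$. We omit them below.

Set $h_y=(v/y)^{1/(k-1)}$, so that $h_t=t^2$, and let $p_{\lambda,y}(x)=\mathrm P(\Lambda=\lambda,\mathcal D_y)$. Since $k-1\ge3$, Proposition 3 and (G3) give
$$\sup p_{\lambda,y}\preceq\Big(1\wedge\frac{h\wedge h_y}\lambda\Big)^3\quad(\lambda>\underline\lambda),\qquad\int p_{\lambda,y}\preceq\frac\lambda y\quad(\lambda\ge\underline\lambda). \tag{7.5}$$

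**Long leaves.** If $y\ge t$, we use $|\mathcal B_y|\le\mathrm E[\Omega\mathbf 1_{\mathcal D_y}]$. By (7.5),
$$\int(\lambda p_{\lambda,y})^2\preceq h_y^3/y\le t^5 ,$$
as required. From now on, $y<t$.

**Second-order term.** By (7.5), $\int(y^2p_{\lambda,y})^2\preceq y^3h_y\le t^5$ for $\lambda>\underline\lambda$. For $\lambda=\underline\lambda$, the same integral is $\preceq y^3\underline\lambda\le t^6+\underline\lambda^2$. Hence
$$\|y^2\,\mathrm P(\mathcal D_y)\|^2\preceq t^5+\underline\lambda^2. \tag{7.6}$$

**Stable paths.** Write $\rho=\rho(x)$, and let $K$ be large. Let $\mathcal U_1$ be the event that at least one of the following holds:

- $\rho<4y$, or $\tau>\log^2n$;
- some split cell on the path has $\operatorname{gap}(C,T)\le KyD(C)/\rho$;
- some cell on the path has $|\log(|C|/v)|\le K(y/\rho+\bar\nu)$.

Let $\mathcal U_2$ be the event that some split cell on the path has $\operatorname{gap}(C,T)\le K\bar\nu$. Paths outside $\mathcal U=\mathcal U_1\cup\mathcal U_2$ are called *stable*. A stable path always selects the largest population score, so it cuts only relevant coordinates.

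Let $\mathcal D_y'\subseteq\mathcal D_y$ be the event that, in addition, no irrelevant side of the leaf has been cut. Define
$$F_y(x,z)=\mathrm E\big[\mathbf 1_{\mathcal D_y'}\mathbf 1\{z\in C_\tau\}/|C_\tau|\big],$$
where $C_\tau$ is the leaf of $x$, and extend it by zero outside the cube. This kernel is symmetric. Below, $u$ ranges over $\mathbb R^k\times\{0\}$.

**Shifting a path.** Assume $\rho\ge4y$ and $\|u\|_\infty\le y$. For $j\le k$, let $\phi_j$ be the increasing homeomorphism of $[0,1]$ that translates $[x_j-\rho/2,x_j+\rho/2]$ by $u_j$ and is affine on the two remaining intervals. For $j>k$, let $\phi_j$ be the identity. Each $\phi_j$ moves points by at most $y$, and its slopes are within $2y/\rho\le1/2$ of one. Let $\phi$ be the product map.

Applying $\phi$ to $(C,T)$ changes $\log|C|$ by $O(y/\rho)$. By (7.2), it changes each $G_j$ by $O(yD(C)/\rho)$. Now apply $\phi$ to all the candidates of a stable path to $x$. By Lemma 1 and induction, the resulting path to $x+u$ selects the same directions, visits the cells $\phi(C_m)$ and stops at the same step. On $\mathcal D_y$, its leaf is exactly $C_\tau+u$.

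The sequence of candidates has density $\prod_{m<\tau}|C_m|^{-1}$. Each factor changes by $e^{O(y/\rho)}$, and the Jacobian of $\phi$ is $e^{O(y/\rho)}$. With $\omega(x)=1\wedge(Ky\log^2n/\rho)$, a change of variables gives
$$F_y(x,x+u)=F_y(x+u,x)\ge(1-\omega)\,\mathrm E\big[\mathbf 1_{\mathcal D_y\setminus\mathcal U}\mathbf 1\{x-u\in C_\tau\}/|C_\tau|\big]. \tag{7.7}$$
This inequality is trivial if $\rho<4y$ or $\|u\|_\infty>y$.

Since $\nabla f(x)\cdot u$ is odd in $u$,
$$\Big|\int\nabla f(x)\cdot u\,F_y(x,x+u)\,du\Big|\le\int|\nabla f(x)\cdot u|\,\big(F_y(x,x-u)-F_y(x,x+u)\big)_+du .$$
On $\mathcal D_y$, the condition $x-u\in C_\tau$ implies $|\nabla f(x)\cdot u|\lesssim\Omega+y^2$. Also $\mathcal D_y\setminus\mathcal D_y'\subseteq\mathcal U$. Taylor's formula and (7.7) now yield
$$|\mathcal B_y(x)|\lesssim y^2\,\mathrm P(\mathcal D_y)+\mathrm E\big[\Omega\,\mathbf 1_{\mathcal D_y}(\omega+\mathbf 1_{\mathcal U_1}+\mathbf 1_{\mathcal U_2})\big]. \tag{7.8}$$
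The first term is covered by (7.6). In the second, we replace $\Omega$ by $\lambda\mathbf 1\{\Lambda=\lambda\}$ for each $\lambda>\underline\lambda$.

**Instability due to the shift.** We have $\int(\omega+\mathrm P(\mathcal U_1))\,dx\preceq y+\nu$. For the gap condition, this is (G2). For the volume condition, the root does not satisfy it when $\rho\ge4y$, and each step produces such a volume with probability $O(y/\rho+\bar\nu)$. By (7.5), the corresponding part of (7.8) has squared norm
$$\preceq\lambda^2\sup p_{\lambda,y}\cdot(y+\nu)\preceq h_y^2y+h^2\nu\le t^5+h^4+\nu^2 .$$
We used that $h_y^2y$ increases with $y$.

**Instability due to the noise.** Split $\mathcal U_2$ according to the dyadic size $y'\asymp D(C)$ of a cell with a small gap. On $\{\Lambda=\lambda\}$, this cell has $A(C)>\lambda/2$, so $y'\gtrsim\lambda$. Let $p(x)$ be the probability that $\Lambda=\lambda$ and such a cell exists. By (G2), $\int p\preceq\nu/y'$. By Lemma 2 and Proposition 3,
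$$\sup p\preceq\frac\nu\lambda+\min\Big(\frac{y'^2}\lambda,\frac{h^3}{\lambda^3}\Big)\le\frac\nu\lambda+\frac{y'h^{3/2}}{\lambda^2}.$$
Hence $\int(\lambda p)^2\preceq\nu^2+\nu h^{3/2}\lesssim\nu^2+h^3$.

**Conclusion.** Since $h^3\le t^5$, these bounds give $\|\mathcal B\|^2\preceq t^5+\underline\lambda^2$. ∎

### Proof of Proposition 4

In this range, $t$ is polynomially small and $\nu\le n^{-\eta/2}t^{5/2}$. By (4.2), it suffices to show that $\|\mathcal B\|^2\succeq t^5$.

**A test function.** We may assume that the fold $x^*$ concerns the first coordinate and that $\partial_1^2f(x^*)>0$. Write $z=(z_1,z')$. Choose a box $W$ around $x^*$, with full irrelevant sides, on which $\partial_1^2f\asymp1$ and $|\partial_jf|\asymp1$ for $2\le j\le k$. We can arrange that $\partial_1f(\cdot,z')$ has a unique zero $\zeta(z')$, smooth in $z'$ and lying in the middle third of the first side. On $W$, the function $F(z)=f(z)-f(\zeta(z'),z')$ satisfies
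$$F(z)\asymp(z_1-\zeta(z'))^2,\qquad|\nabla F(z)|\lesssim|z_1-\zeta(z')| .$$

Let $\chi(z_2,\dots,z_k)\in[0,1]$ be a smooth cutoff, equal to one near $x^*$ and supported in the interior of the corresponding sides of $W$. Set $\psi=\chi\cdot(1-F/t^2)_+$ on $W$, and $\psi=0$ elsewhere. This function is $O(1/t)$-Lipschitz, and its support $\Sigma$ has volume $\asymp t$. Summing over the leaves,
$$\langle\mathcal B,\psi\rangle=-\mathrm E\sum_C|C|\operatorname{Cov}_C(f,\psi).$$

Let $\ell'=\sum_{j=2}^k\ell_j$. For a leaf $C\subseteq W$, decompose the covariance by conditioning on $z'$. Given $z'$, the function $\psi$ is a nonincreasing function of $f$. The mean conditional covariance is therefore $-\alpha(C)$ with $\alpha(C)\ge0$. The covariance of the conditional means is $O(\ell'\cdot(\ell'/t)\,|C\cap\Sigma|/|C|)$, because $\psi$ can differ at two points only if one of them lies in $\Sigma$. For $C\not\subseteq W$, the whole covariance is $O(|C\cap\Sigma|/|C|)$, and we set $\alpha(C)=0$. Thus
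$$\langle\mathcal B,\psi\rangle\ge\int\mathrm E\,\alpha(C_\tau)\,dx-K\int_\Sigma\mathrm E\Big[\frac{\ell'(C_\tau)^2}t+\mathbf 1\{C_\tau\not\subseteq W\}\Big]dx. \tag{7.9}$$

**The error term.** A cell that meets $\Sigma$ and is not contained in $W$ has $A(C)\gtrsim1$, by Lemma 2. With the derivative bounds on $W$, every cell meeting $\Sigma$ satisfies
$$A(C)\gtrsim\ell'+\ell_1^2\gtrsim D(C)^2. \tag{7.10}$$
The bracket in (7.9) is therefore $\lesssim\lambda_\tau^2/t$. Proposition 3 gives $\mathrm E\lambda_\tau^2\preceq h^2$. So the error term is $\preceq h^2=t^{4-2/k}$, which is polynomially smaller than $t^3$.

**The main term.** Let $\Sigma_0$ consist of the points of $W$ where $F\le t^2/4$ and $(z_2,\dots,z_k)$ lies in a fixed closed ball interior to $\{\chi=1\}$. Its volume is $\asymp t$. Fix $x\in\Sigma_0$.

A split cell has volume at least $t^{2k-1}/2$, so $A(C)\gtrsim t^2$ on the path to $x$, by (7.10). By Proposition 3, for small $\kappa$, all steps are regular with probability $1-o(1)$. Assume that they are.

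All relevant sides of the leaf are then $\gtrsim\delta^2\lambda_\tau$, its other sides are full, and its volume is at most $2v$. With (7.10), this gives
$$\ell_1(C_\tau)\lesssim\delta^{-2}t,\qquad\ell'(C_\tau)\lesssim\lambda_\tau\lesssim\delta^{-2}h=o(t).$$
In particular, $C_\tau\subseteq W$ and $\chi=1$ on $C_\tau$.

Let $C$ be the last cell cut in the first direction. Since $|\partial_1f(x)|\lesssim t$,
$$\ell_1(C)\,(t+D(C))\gtrsim A_1(C)\ge\delta A(C)\gtrsim\delta(t+D(C))^2 .$$
Hence $\ell_1(C_\tau)\gtrsim\delta^2t$.

Each line of the leaf in the first direction thus contains a segment of length $\ell_0\asymp\delta^2t$, close to $x_1$, on which $\psi=1-F/t^2$. By strong convexity, $f$ has variance $\gtrsim\ell_0^4$ on this segment. Write the conditional covariance as an average over pairs of points. All pairs contribute with the same sign, so we may keep only those in the segment. This gives
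$$\alpha(C_\tau)\gtrsim(\ell_0/\ell_1)^2\,\ell_0^4/t^2\gtrsim\delta^{16}t^2 .$$

Since $\kappa$ is arbitrarily small, $\langle\mathcal B,\psi\rangle\succeq t^3$. As $\|\psi\|^2\lesssim t$, we obtain $\|\mathcal B\|^2\succeq t^5$. ∎

### Proof of Proposition 5

We add to the responses a local shift too small to be detected reliably, and show that the forest reproduces it.

**The perturbation.** By (G4), there is a box $W$, with full irrelevant sides, on which $|\partial_jf|\asymp1$ for all $j\le k$. Take it small enough that $e(C)=0$ for all $C\subseteq W$. Let $W_0$ be the concentric box with halved relevant sides, and let $x\in W_0$. Every cell containing $x$ has $A(C)\asymp D(C)$; for $C\not\subseteq W$, this follows from Lemma 2.

In this range $\nu\le n^\eta h$. Set
$$r=n^{2\eta}h,\qquad s=(nr^k)^{-1/2}=n^{-k\eta}\nu,\qquad Q=\{z:\max_{j\le k}|z_j-x_j|\le r\}.$$
Let $Y_i'=Y_i+s\mathbf 1_Q(X_i)$, and let $\hat f'_\infty$ be the forest built from these responses. Since $\sqrt{N(B)}\,|\bar Y_B'-\bar Y_B|\le s\sqrt{N(Q)}\lesssim1$, the new sample also satisfies (4.1). We claim that
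$$\int_{W_0}|\hat f_\infty'(x)-\hat f_\infty(x)-s|\,dx=o(s), \tag{7.11}$$
where the perturbation is centered at $x$. By Lemma 1, we may use ideal trees, at a cost $\preceq\nu^2$.

**Coupling.** Give the two paths the same candidates until their choices differ. This cannot happen in a cell contained in $Q$, where the scores agree. If it never happens, the two predictions differ by a number in $[0,s]$. That number equals $s$ unless the leaf is empty or not contained in $Q$. These two events have probability $\preceq1/q+(h/r)^k$, which is polynomially small.

Suppose that the choices first differ at a cell $C$, and set $\alpha=D(C)^k/|C|\ge1$. Then $D(C)\ge r$, and Lemma 1 gives
$$\operatorname{gap}(C,T)\preceq(n|C|)^{-1/2}\le s\,\alpha^{1/2}.$$

**Cells inside $W$.** Let $C'$ be the child chosen by either path, and $\alpha'=D(C)^k/|C'|$. If $C'$ is split, Proposition 3 and Lemma 1 bound the expected absolute error of the final prediction by $\preceq h\alpha'^{1/k}+\nu$. If $C'$ is a leaf, then $D(C')\lesssim h\alpha'^{1/k}$ and $(n|C'|)^{-1/2}\lesssim\nu\alpha'^{1/2}$. In both cases, the expected error plus $s$ is
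$$\preceq(h+\nu)\,\alpha^{1/2}\prod_jw_j^{-1/2}.$$
By Lemma 2, the contribution of this step, given $C$, is $\preceq(h+\nu)\,\alpha s/r$.

Apply Proposition 3 to dyadic values of $D(C_m)$ and $|C_m|$. It shows that the maximum of $\alpha$ over the split cells with $D(C_m)\ge r$ has expectation $\preceq1$. The cells inside $W$ thus contribute $\preceq n^{-\eta}s$ in total.

**Other cells.** These have $D(C)\asymp A(C)\asymp1$, and we bound the predictions by $\preceq1$. By Proposition 3, one of these cells has volume at most $n^{-1/3}$ with probability $\preceq n^{-1/3}$. Otherwise, a disagreement requires a gap $\preceq n^{-1/3}$ on the unperturbed path. By (G2), its probability has integral $\preceq n^{-1/3}$. Since $s\ge n^{-5/24-O(\eta)}$, this proves (7.11).

**Change of measure.** We conclude by a contiguity argument in the manner of Le Cam. Draw $x$ uniformly in $W_0$, and let $p$ be the probability, over $x$ and the sample, that $|\hat f_\infty(x)-f(x)|>s/4$. The likelihood ratio of the perturbed sample has second moment $\mathbb E\exp(s^2N(Q)/\sigma^2)\le K$. Hence $|\hat f'_\infty(x)-f(x)|>s/4$ has probability at most $\sqrt{Kp}$. By (7.11), $p+\sqrt{Kp}\ge1-o(1)$. So $p\gtrsim1$ and $R_\infty\gtrsim s^2$. ∎

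### Proof of Proposition 6

In this proof we use the real trees. Let $g=\mathrm E\sum_B\bar\varepsilon_B\mathbf 1_B$, where $B$ ranges over the leaves.

A tree with node size $q$ refines a tree with node size $\lceil n^{2/(k+2)}\rceil$. Applying (7.4) and Lemma 1 to the latter gives
$$\mathbb E\|\hat f_\infty-f-g\|^2\preceq n^{-2/(k+2)}\le n^{-\eta}/q .$$
It is thus enough to prove that $\mathbb E\|g\|^2\succeq1/q$.

**The trees fit the noise.** Attach to each node of the infinite binary tree the uniform variables that fix the relative positions of its candidates. Condition on these variables and on the design. A tree with $m$ leaves is then determined by its shape and directions, which leaves at most $(4d)^m$ possibilities.

For each possibility, $\sum_BN(B)\bar\varepsilon_B^2$ has law $\sigma^2\chi_m^2$, and $\mathbb P(\chi_m^2\le cm)\le(ec)^{m/2}$. Since $m\ge n/q$, a union bound with small $c$ gives
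$$\mathbb E\sum_i\varepsilon_ig(X_i)=\mathbb E\sum_BN(B)\bar\varepsilon_B^2\gtrsim n/q. \tag{7.12}$$

**A projection.** To pass from the sample to $L^2$, we use a hyperbolic cross, as in sparse grid approximation [15]. Let $E_i$ be the averaging operator over dyadic intervals of length $2^{-i}$. Set $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. For $\mathbf i\in\mathbb N^d$, set $\Delta_{\mathbf i}=\bigotimes_j\Delta_{i_j}$ and $|\mathbf i|=\sum_ji_j$.

Let $\delta=n^{-\kappa}$, and choose an integer $I$ with $2^I\asymp\delta^{-6d-6}/v$. The operator $\Pi=\sum_{|\mathbf i|\le I}\Delta_{\mathbf i}$ is an orthogonal projection of rank $\preceq2^I$. Expanding in an orthonormal basis and using Cauchy–Schwarz,
$$\mathbb E\sum_i\varepsilon_i(\Pi g)(X_i)\le\sigma\sqrt{n\operatorname{rank}\Pi}\,\big(\mathbb E\|g\|^2\big)^{1/2}. \tag{7.13}$$

Set $r(B)=\sum_i\varepsilon_i(\mathbf 1_B-\Pi\mathbf 1_B)(X_i)$. We will show that
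$$\Big|\mathbb E\sum_B\bar\varepsilon_B\,r(B)\Big|\preceq\delta n/q. \tag{7.14}$$
Then (7.12) and (7.13) give $\mathbb E\|g\|^2\succeq\delta^{6d+6}/q$, which suffices because $\kappa$ is arbitrary. Since $\Pi$ has norm $\preceq1$ on bounded functions, the sum in (7.14) is $\preceq n\max_i\varepsilon_i^2$ in absolute value. Events of probability $O(n^{-4})$ can therefore be discarded.

**The remainder depends on the corners.** The function $\mathbf 1_B$ is a signed sum of the functions $\mathbf 1_{[0,z]}$ over the corners $z$ of $B$. Let $Q_{\mathbf i}(z)$ be the dyadic box containing $z$ with sides $1\wedge2^{1-i_j}$. The function $\Delta_{\mathbf i}\mathbf 1_{[0,z]}$ is bounded by one, supported on $Q_{\mathbf i}(z)$, and constant on each of at most $2^d$ sub-boxes. It vanishes if $z_j\in\{0,1\}$ for some $j$ with $i_j\ge1$. Omitting these pairs $(z,\mathbf i)$, we obtain from (4.1)
$$|r(B)|\preceq\sum_z\sum_{|\mathbf i|>I}\sqrt{N(Q_{\mathbf i}(z))}. \tag{7.15}$$

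Call a cell *crowded* if it contains fewer than $\log^4n$ sample points, two of which span a box of volume at most $\delta/n$.

**Leaves with no crowded ancestor.** In a cell with at least $\log^4n$ points, each sample range covers a fraction $1-o(1)$ of its side. The proof of Lemma 1, with a union bound over the sample points, then bounds the depth of the whole tree by $2\log^4n$ outside a negligible event. In a smaller split cell that is not crowded, the sample ranges have product at least $\delta/n$, while $|C|\preceq1/n$. So Proposition 1 applies up to the first crowded cell, with $\beta\preceq\delta^{-1}$.

The parent $C$ of such a leaf $B$ has $|C|\succeq\delta v$. By (4.1),
$$|\bar\varepsilon_B|/|C|\preceq\delta^{-3/2}\,\frac\nu v\prod_jw_j^{-1/2}.$$
The factor $1/|C|$ converts a sum over cells into an integral over $x$ of a sum along the path.

Each coordinate of a corner of $B$ is one of $a_j,T_j,b_j$. Under the finite product measure $\prod_jw_j^{-1/2}\,\pi_{\mathbf y}$, the variables $a_j$ and $b_j$ have bounded densities on $(0,1)$. Integrating out the endpoints shows that $T_j$ has density $\lesssim(T_j(1-T_j))^{-1/2}$. In each case, the squared masses of the dyadic intervals of length $2^{-i}$ sum to $O((1+i)2^{-i})$. The atoms at $0$ and $1$ matter only when $i_j=0$, where this bound is trivial.

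The counts $N(Q)$ over dyadic boxes of a given shape sum to $n$. By Cauchy–Schwarz, the term indexed by $\mathbf i$ in (7.15) therefore has integral
$$\lesssim(1+|\mathbf i|)^{d/2}\sqrt{n2^{-|\mathbf i|}} .$$
By Proposition 1, these leaves contribute to (7.14) at most
$$\preceq\delta^{-3d-3/2}\,\frac\nu v\sqrt{n2^{-I}}\lesssim\delta n/q .$$

**Leaves with a crowded ancestor.** These exist only if $q<\log^4n$. Two uniform points span a box of volume at most $\delta/n$ with probability $\preceq\delta/n$. The expected number of such pairs in the sample is thus $\preceq\delta n$. Maximal crowded cells are disjoint, and each contains such a pair and at most $\log^4n$ leaves. The expected number of leaves concerned is therefore $\preceq\delta n$.

Outside an event of probability $O(n^{-4})$, the sample coordinates along each axis are $n^{-6}$ apart, and no cut lies within $n^{-12}$ of one of them. Then (7.15) has only $\preceq1$ nonzero terms. Each is $\preceq1$ by (4.1), and so is $|\bar\varepsilon_B|$. These leaves contribute $\preceq\delta n\preceq\delta n/q$, which proves (7.14). ∎

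### Proof of Theorem 1

The upper bound follows from Theorem 2 and (3.1).

For the lower bound, (G4) provides a fold. Note that $t^5=1/q$ exactly when $q=q_*$. Propositions 4, 5 and 6 therefore give
$$R_\infty\succeq n^{-O(\eta)}(t^5+1/q)\qquad\text{for }q\le n^{1-\eta}.$$

It remains to treat larger $q$ and to bound $R_1$ from below. Suppose that $q\ge n^{2/(k+2)}$. By Lemma 1, for every $\kappa>0$, both the real and ideal leaves have volume at least $n^{-\kappa}v$ with probability $1-o(1)$.

Lemma 2 gives $\operatorname{Var}_Cf\gtrsim D(C)^{4k}\ge|C|^4$. Hence
$$-\langle\mathcal B,f\rangle=\int\mathrm E\operatorname{Var}_{C_\tau}f\,dx\succeq v^4 .$$
With (4.2), this gives $R_\infty\succeq n^{-8\eta}$ for $q\ge n^{1-\eta}$. Since $\eta$ is arbitrary, $R_\infty\succeq t^5+1/q$ for all $q$.

Finally, every cell meeting the box $W_0$ from the proof of Proposition 5 satisfies $\operatorname{Var}_Cf\gtrsim D(C)^2\ge|C|^{2/k}$. A tree is constant on its leaves, so $R_1\succeq h^2$ for $q\ge n^{2/(k+2)}$. For smaller $q$, we have $R_1\ge R_\infty\succeq1/q\ge h^2$. By (3.1), $R_M\ge\max(R_\infty,R_1/M)$, and the theorem follows. ∎
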